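# Matching Upper and Lower Margin Bounds for Learning Kernels in Supervised Kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the generalization error of supervised Kernel PCA with a learned combination of $p$ bounded base kernels. We use the explicit, block-diagonal hypothesis set of Mohri, Rostamizadeh and Storcheus, with bounded total kernel weight and an independent unlabeled sample. We prove a margin bound that contains no eigengap and no condition number, and that adapts jointly to the Ky Fan budget, the projection rank, the total weight and the empirical margin loss. At fixed confidence, a lower bound matches it up to an absolute constant, provided that the rank and the ratio $\kappa$ of normalized budget to squared margin exceed an absolute constant and both samples exceed explicit thresholds. With $m$ labeled points and margin loss $\tau$, the logarithm in the earlier bounds is replaced by $\log(e+p\tau/\kappa+p/\sqrt{\kappa m})$. Above the thresholds, up to $\min\{\kappa/\tau,\sqrt{\kappa m}\}$ kernels can therefore be combined at no logarithmic cost. When the budget is the binding constraint, the lower bound applies to every learning algorithm.

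## 1 Introduction

In this paper we analyze classifiers that are trained together with the kernel used to reduce the dimension of their inputs. The scenario is due to Mohri, Rostamizadeh and Storcheus [16]. A learner weights $p$ base kernels, projects the data onto $r$ leading Kernel PCA (KPCA) directions computed from $m'$ unlabeled points, and fits a linear function on $m$ labeled points. The weights are regularized by a budget $\Lambda$ on the sum of the retained eigenvalues, which is a Ky Fan norm.

The main theorem of [16] bounds the difference between the error and the empirical loss at margin $\rho$. At fixed confidence and for kernel matrices of full rank, its complexity term has order
$$\frac{M}{\delta_r}\cdot\frac1{\rho m}\sqrt{\frac{\gamma_{\max}}{\gamma'_{\min}}\,\Lambda\log(pm)} .$$
Here $M$ bounds the combined kernel, $\delta_r$ is an eigengap, and $\gamma_{\max}/\gamma'_{\min}$ is a ratio of extreme sample eigenvalues. The same authors later removed this ratio [17]. Their second bound keeps an eigengap and the factor $\log(pm)$, and it constrains the kernel weights from below. Both analyses use global Rademacher complexity, following the work of Cortes, Mohri and Rostamizadeh [4] on learning kernels without projection.

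A global complexity term charges every hypothesis the same amount, however well it fits the sample. Bounds that adapt to the empirical loss are known for other classes. Li, Long and Srinivasan [14] treat classes of finite pseudo-dimension, and Kloft and Blanchard [10] give local Rademacher bounds for multiple kernel learning. The results closest in form to ours are those of Larsen and Schalburg, who prove tight margin bounds for halfspaces [11] and voting classifiers [12]. The first of these matches a lower bound of Grønlund, Kamma and Larsen [6]. In [11, 12] the features are constrained pointwise. A Ky Fan budget constrains them only on average, and we show that this changes both the rate and the role of $p$.

We describe the generalization gap by one explicit function $\Gamma(t)$, the complexity of the hypothesis set at error level $t$. Theorem 2 gives an upper bound in terms of $\Gamma$ for every distribution, with no spectral assumption. Theorem 4 shows that the bound is attained at every level of margin loss, for rank and $\kappa$ above an absolute constant and samples above explicit thresholds. It also shows that the improvement cannot be obtained by sharpening a worst-case estimate of the global Rademacher complexity. Proofs of both theorems are in the appendices.

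## 2 Preliminaries

Let $K_1,\dots,K_p$ be positive definite symmetric kernels on $\mathbb X$, scaled so that $K_k(x,x)\le1$. Let $\mathbb H_k$ be their reproducing spaces, assumed separable, and $\Phi_k$ their feature maps.

The labeled sample $S=((x_1,y_1),\dots,(x_m,y_m))$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb X\times\{-1,1\}$. The unlabeled sample $S'=(x'_1,\dots,x'_{m'})$ is drawn i.i.d. from the marginal of $\mathcal D$, independently of $S$.

Let $\mathbf K'_k$ be the kernel matrix of $K_k$ on $S'$, with eigenvalues $\gamma'_{k,1}\ge\gamma'_{k,2}\ge\cdots$ and orthonormal eigenvectors $\mathbf v'_{k,j}$. For $\gamma'_{k,j}>0$ put
$$u_{k,j}(x)=\frac1{\sqrt{\gamma'_{k,j}}}\sum_{n=1}^{m'}[\mathbf v'_{k,j}]_n\,K_k(x'_n,x).$$
These are orthonormal eigenfunctions of the sample covariance operator on $\mathbb H_k$, with eigenvalues $\gamma'_{k,j}/m'$.

The error of $h$ is $R(h)=\Pr[yh(x)\le0]$ and its margin loss is $R_\rho(h)=\Pr[yh(x)<\rho]$. We write $\hat R_\rho(h)$ for the fraction of $S$ with $yh(x)<\rho$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We make the usual measurability conventions for suprema.

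## 3 Learning scenario

For weights $\boldsymbol\mu\ge0$, let $I(\boldsymbol\mu)$ index the $r$ largest nonzero numbers $\mu_k\gamma'_{k,j}$, or all of them if there are fewer than $r$. Ties within a kernel go to the smaller $j$. Thus $I(\boldsymbol\mu)=\{(k,j):j\le n_k\}$ for integers $n_k\ge0$ with $\sum_kn_k\le r$. Let $\|\boldsymbol\mu\|_{\gamma'}=\sum_{(k,j)\in I(\boldsymbol\mu)}\mu_k\gamma'_{k,j}$. The hypothesis set is
$$H=\Big\{\sum_{(k,j)\in I(\boldsymbol\mu)}\sqrt{\mu_k}\,\alpha_{k,j}\,u_{k,j}\ :\ \|\alpha\|_2\le1,\ \ \|\boldsymbol\mu\|_{\gamma'}\le\Lambda,\ \ \|\boldsymbol\mu\|_1\le M\Big\}.\tag1$$

This is the explicit form in Lemma 2 of [16]. It corresponds to KPCA with the direct sum of the covariance operators of the weighted base kernels, as in [17]. We take (1) as the definition, so the orthogonality assumption of [16] is not needed. That assumption does not by itself make the cross-covariances between different feature maps vanish, and we claim no upper bound for the class obtained by keeping them.

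The constraint $\|\boldsymbol\mu\|_1\le M$ appears in [17] with $M=1$. For kernels with $K_k(x,x)\equiv1$ it is the assumption $\sup_x\sum_k\mu_kK_k(x,x)\le M$ of [16]. For other kernels, scaled so that $\sup_xK_k(x,x)=1$, that assumption gives $\|\boldsymbol\mu\|_1\le rM$, because [16] allows at most $r$ nonzero weights. Our upper bounds then apply with $rM$ in place of $M$.

The results are stated in terms of a parameter $L$, which plays the role of the normalized budget $\Lambda/m'$.

**Definition 1.** ***Complexity profile.*** *Let $0<\rho^2\le L\le M$, $\kappa=L/\rho^2$ and $B=M/\rho^2$. For $t\in(0,1]$ put*
$$s(t)=B\log_2\Big(1+\frac{\kappa}{Bt}\Big),\qquad d(t)=\min\{r,s(t)\},\qquad X(t)=\min\Big\{\frac{s(t)}{d(t)},\frac1t,B\Big\},$$
$$\Gamma(t)=d(t)\,\log\Big(e+\frac p{d(t)}+X(t)\Big).$$

One can read $d(t)$ as the number of directions needed to reproduce a hypothesis to accuracy $\rho$ outside a set of measure $t$. We will use the elementary facts
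$$1\le s(t)\le2\kappa/t\ \text{ for all }t,\qquad s(t)\ge\kappa/t\ \text{ for }t\ge L/M.\tag2$$
For $a\ge e$ the map $x\mapsto x\log(a+p/x)$ is increasing, and $d$ and $X$ are nonincreasing in $t$. Hence $\Gamma$ is continuous, nonincreasing and larger than $1$.

## 4 Generalization Bound

**Theorem 2.** ***Generalization bound.*** *Fix $\delta\in(0,1)$, a number $L$ with*
$$\min\Big\{M,\ \frac\Lambda{m'}+\frac{M\log(2pr/\delta)}{\min\{m,m'\}}\Big\}\le L\le M,\tag3$$
*and a margin $0<\rho\le\sqrt L$. With probability at least $1-\delta$ over $S$ and $S'$, for all $h\in H$ and all $t\in(0,1]$,*
$$R(h)\le\hat R_\rho(h)+C\sqrt{\big(\hat R_\rho(h)+t\big)\,\epsilon(t)}+C\,\epsilon(t),\qquad\epsilon(t)=\frac{\Gamma(t)+\log(1/\delta)}m.\tag4$$

Every margin up to $\sqrt M$ is covered by taking $L$ large enough, and beyond $\sqrt M$ the margin loss equals $1$. The choice $L=\min\{M,2\Lambda/m'\}$ satisfies (3) as soon as
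$$\min\{m,m'\}\ge\frac{M}{\Lambda/m'}\,\log\frac{2pr}\delta.\tag5$$

To choose $t$, suppose $m\ge\Gamma(1)$ and let $t_*\in(0,1]$ be the unique solution of $\Gamma(t)=mt$. For $\tau\in[0,1]$ define
$$\bar\tau=\max\{\tau,t_*\},\qquad\mathcal E(\tau)=\sqrt{\bar\tau\,\Gamma(\bar\tau)/m}.$$
Since $\Gamma(\bar\tau)/m\le\bar\tau$, taking $t=\bar\tau$ in (4) shows that every $h\in H$ with $\hat R_\rho(h)\le\tau$ satisfies
$$R(h)-\hat R_\rho(h)\le C\Big(\mathcal E(\tau)+\sqrt{\frac{\tau\log(1/\delta)}m}+\frac{\log(1/\delta)}m\Big).\tag6$$

The following consequence is the one most directly comparable with [16, 17].

**Corollary 3.** ***Dependence on the number of kernels.*** *On the event of Theorem 2, every $h\in H$ satisfies, with $\tau=\hat R_\rho(h)$,*
$$R(h)\le\tau+C\sqrt{\frac\kappa m\log\Big(e+\frac{p\tau}\kappa+\frac p{\sqrt{\kappa m}}\Big)}+C\sqrt{\frac{\tau\log(1/\delta)}m}+C\,\frac{\log(1/\delta)}m.\tag7$$

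*Proof.* Let $A\ge1$ be the first logarithm in (7), $w=\sqrt{\kappa A/m}$ and $t=\tau+w$. If $t>1$ there is nothing to prove. Otherwise, by (2) and the inequality $e+pt/\kappa\le e^A\sqrt A$,
$$\Gamma(t)\le d\log(e+p/d)+d\log(1+s/d)\le2s\log(e+p/s)\le\frac{4\kappa}t\log\Big(e+\frac{pt}\kappa\Big)\le\frac{8\kappa A}t.$$
Thus $t\,\Gamma(t)/m\le8w^2$ and $\Gamma(t)/m\le8w$. Substituting in (4) gives (7). ∎

The eigengap, the eigenvalue ratio and the factor $\log m$ of [16] are absent from (7). In the setting of [17], where $M=1$, the bound proved there has a term at least $c\sqrt{\log(2pm)/(\rho^2m)}$ for every budget. Since $L\le1$, the complexity term in (7) is never larger, up to an absolute constant.

Under (5), the complexity term in (7) is $O(\sqrt{\kappa/m})$ whenever $p\le\min\{\kappa/\tau,\sqrt{\kappa m}\}$. A hypothesis with zero margin loss may therefore be selected using $\sqrt{\kappa m}$ base kernels with no logarithmic penalty. Theorem 2 also gives fast rates: $\Gamma\le r\log(e+p/r+B)$, so $\mathcal E(0)=O(1/m)$ when $p$, $r$ and $B$ are fixed.

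## 5 Lower Bound

**Theorem 4.** ***Lower bound.*** *There are absolute constants $C,c>0$ with the following property. Let $p\ge1$, $r\ge C$, $C\rho^2\le L\le M$, $m\ge\Gamma(1)$, $m'\ge2r$, $\Lambda=Lm'$ and $\tau\in[0,1]$. There exist an input space and $p$ base kernels with linearly independent reproducing spaces for which the following statements hold.*

*(a) For some distribution, with probability at least $c$ over $S$ and $S'$, there is $h\in H$ with*
$$\hat R_\rho(h)\le\tau\qquad\text{and}\qquad R(h)-\hat R_\rho(h)\ge c\,\mathcal E(\tau).$$

*(b) Suppose also that $\bar\tau\ge L/M$ and $s(\bar\tau)\le r$. For every learning algorithm there is a distribution such that, with probability at least $c$, the set $H$ contains $h^*$ with $R_\rho(h^*)\le\tau$ while the returned classifier has error at least $R_\rho(h^*)+c\,\mathcal E(\tau)$.*

These kernels satisfy the orthogonality assumption of [16]. Doubling $L$ changes $\Gamma$ by at most a constant factor. So under (5) and the hypotheses of Theorem 4, at a fixed small $\delta$, the worst-case gap among hypotheses with empirical margin loss at most $\tau$ has order exactly $\mathcal E(\tau)$.

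The conditions in (b) say that the budget, rather than the rank or the total weight, is the binding constraint. They hold for every $\tau$ if $r,B\ge2\sqrt{\kappa m}$, since (2) then gives $t_*\ge\sqrt{\kappa/m}$. Under the conditions in (b),
$$\mathcal E(\tau)^2\ge\frac\kappa m\log\Big(e+\frac{p\bar\tau}\kappa\Big)\qquad\text{and}\qquad\bar\tau\ge\mathcal E(\tau)\ge\sqrt{\kappa/m},$$
so the logarithm in Corollary 3 cannot be improved. Moreover, Bernstein's inequality for $h^*$ and (4) show that a minimizer of $\hat R_\rho$ has error at most $R_\rho(h^*)+O(\mathcal E(\tau))$ at fixed confidence, given (5). Minimizing the empirical margin loss is therefore minimax optimal in this regime.

Part (a) with $\tau=1$ shows that any complexity term depending only on the parameters, and not on the margin loss, must be at least $c\sqrt{\Gamma(1)/m}$. For $r\ge2\kappa$ this is at least $c\sqrt{\kappa\log(e+p/\kappa)/m}$. This applies in particular to every worst-case estimate of the global Rademacher complexity. At zero margin loss, Theorem 2 improves on that limit by a factor of order $\sqrt{\log m}$ when $\kappa$ is fixed and $p\asymp\sqrt{\kappa m}$. It improves on it by a factor of order $\sqrt m$ when $p$, $r$ and $B$ are fixed.

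## 6 Conclusion

We have given a margin bound for the hypothesis set (1) that needs no spectral assumption and adapts to the margin loss. Under (5) and the hypotheses of Theorem 4 it is optimal at fixed confidence, jointly in the number of kernels, the rank, the budget, the total weight, the margin, the margin loss and the labeled sample size. We have not determined the exact gap for samples below these thresholds, or for rank or $\kappa$ below the absolute constant in Theorem 4.

## A Proof of the Generalization Bound

Let $Z=(z_1,\dots,z_{2m})$ consist of $S$ followed by an independent copy of $S$. Let $\nu$ be its empirical measure, and write $\nu f$ for the mean of $f$ under $\nu$. With independent uniform signs $\sigma_i$, put
$$\Xi(f)=\frac1m\sum_{i=1}^{2m}\sigma_if(z_i),\qquad\mathfrak R(\mathcal A)=\mathbb E_\sigma\sup_{f\in\mathcal A}\Xi(f).$$

We use four standard results.

* **Chernoff bounds** [3, 20]. For $N$ i.i.d. variables in $[0,1]$, with probability at least $1-\delta'$ the mean is at most twice the sample average plus $C\log(1/\delta')/N$. For $N$ i.i.d. positive semidefinite $n\times n$ matrices of norm at most $1$, with probability at least $1-\delta'$ the norm of the average is at most twice the norm of the mean plus $\log(n/\delta')/N$.
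* **Concentration** [3, Theorem 6.10]. If all vectors in $V$ have Euclidean norm at most $a$, then $\sup_{v\in V}\langle\sigma,v\rangle$ exceeds its mean by more than $Ca\sqrt u$ with probability at most $e^{-u}$. Consequently, if $\nu f^2\le v$ for all members of $\mathcal A_1,\dots,\mathcal A_N$, then
$$\mathfrak R\Big(\bigcup_j\mathcal A_j\Big)\le\max_j\mathfrak R(\mathcal A_j)+C\sqrt{v\log(2N)/m}.\tag8$$
* **Contraction** [3, 13]. Applying an $a$-Lipschitz function at each sample point multiplies $\mathfrak R$ by at most $a$.
* **Haussler's bound** [7]. A class of sets of VC dimension at most $r$ has an $\eta$-cover in $L_1(\nu)$ of size at most $e(r+1)(2e/\eta)^r$.

### A.1 From the unlabeled sample to the labeled sample

We compare sums of eigenvalues, as in [2], and never compare eigenspaces. This is why no eigengap is needed.

**Lemma 5.** ***Decomposition of hypotheses.*** *There are an absolute constant $C_1\ge1$ and finite-dimensional feature maps $\Psi_{k,i}$, for $k\le p$ and $i\ge0$, depending only on $S'$, with the following properties.*

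*With probability at least $1-\delta/4$ over $(S',Z)$, for all $k$ and $i$,*
$$\sup_x\|\Psi_{k,i}(x)\|^2\le4^{-i}M,\qquad\nu\|\Psi_{k,i}\|^2\le L,\qquad\sup_{\|w\|\le1}\nu\langle w,\Psi_{k,i}\rangle^2\le4^{-i}L.\tag9$$

*Every $f\in H_0:=H/C_1$, with retained ranks $(n_k)$, can be written as*
$$f=\sum_{k:\,n_k\ge1}a_k\langle w_k,\Psi_{k,i_k}\rangle,\qquad a_k\ge0,\quad\sum_ka_k\le1,\quad\|w_k\|\le1.\tag{10}$$
*Here $i_k$ is determined by $k$ and $n_k$, and $w_k$ vanishes beyond its first $n_k$ coordinates.*

*Proof.* Kernels with $\mathbf K'_k=0$ are never used, and for them we set $\Psi_{k,i}=0$. For $1\le n\le\min\{r,\operatorname{rank}\mathbf K'_k\}$ put
$$\phi_{k,n}=(u_{k,1},\dots,u_{k,n}),\qquad T_{k,n}=\min\Big\{1,\ \sum_{j\le n}\frac{\gamma'_{k,j}}{m'}+\frac{\log(2pr/\delta)}{\min\{m,m'\}}\Big\}.$$
Bessel's inequality gives $\|\phi_{k,n}(x)\|\le1$.

Let $\bar T_{k,n}\le1$ be the sum of the $n$ largest eigenvalues of the population covariance operator of $\Phi_k$, and let $P$ be a corresponding projection, which is nonrandom. The variable $\|P\Phi_k(x)\|^2$ lies in $[0,1]$ and has mean $\bar T_{k,n}$. By Ky Fan's maximum principle, its average on $S'$ is at most $\sum_{j\le n}\gamma'_{k,j}/m'$. The scalar Chernoff bound gives $\bar T_{k,n}\le CT_{k,n}$, except with probability $\delta/(12pr)$.

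Conditionally on $S'$, the same principle gives $\mathbb E\|\phi_{k,n}\|^2\le\bar T_{k,n}$ and $\|\mathbb E\,\phi_{k,n}\phi_{k,n}^\top\|\le\bar T_{k,1}$. Apply the matrix Chernoff bound on $Z$ in dimensions $1$ and $n$, with the same failure probability. A union bound over at most $3pr$ events shows that, with probability at least $1-\delta/4$, for all $k$ and $n$,
$$\nu\|\phi_{k,n}\|^2\le C_0T_{k,n},\qquad\sup_{\|w\|\le1}\nu\langle w,\phi_{k,n}\rangle^2\le C_0T_{k,1},\tag{11}$$
where $C_0$ is an absolute constant.

Let $\beta_{k,n}=\min\{M,L/(C_0T_{k,n})\}$, which is nonincreasing in $n$. Let $n(k,i)$ be the largest $n$ with $\beta_{k,n}\ge4^{-i}\beta_{k,1}$, and set
$$\Psi_{k,i}=2^{-i}\sqrt{\beta_{k,1}}\;\phi_{k,n(k,i)}.$$
Then (9) follows from (11).

Now let $h=\sum_k\sqrt{\mu_k}\langle\alpha_k,\phi_{k,n_k}\rangle\in H$, where $k$ ranges over the indices with $n_k\ge1$. Let $i_k$ be the least $i$ with $4^{-i}\beta_{k,1}\le\beta_{k,n_k}$. Then $n(k,i_k)\ge n_k$ and $4^{-i_k}\beta_{k,1}\ge\beta_{k,n_k}/4$. So $h$ is a combination of the form in (10), with coefficients at most $2\|\alpha_k\|\sqrt{\mu_k/\beta_{k,n_k}}$. By (3), $\sum_k\mu_kT_{k,n_k}\le L$. By Cauchy–Schwarz the coefficients sum to at most
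$$2\Big(\sum_k\mu_k\Big(\frac1M+\frac{C_0T_{k,n_k}}L\Big)\Big)^{1/2}\le2\sqrt{1+C_0}=:C_1.\qquad∎$$

In Sections A.2 and A.3 we fix $(S',Z)$ satisfying (9).

### A.2 Covers and local complexity

Let $\mathcal F$ be the set of finite sums $\sum_{k,i}a_{k,i}\langle w_{k,i},\Psi_{k,i}\rangle$ with $a_{k,i}\ge0$, $\sum a_{k,i}\le1$ and $\|w_{k,i}\|\le1$. It is convex and symmetric, and it contains $H_0$. Call a finite-dimensional feature map $\Psi$ *admissible* if $\|\Psi(x)\|^2\le M$ for all $x$ and $\nu\|\Psi\|^2\le L$. We reduce $H_0$ to admissible maps in two ways.

**Reduction by sampling.** We use a weighted version of Maurey's method, which entered margin theory through [18]. Fix $f\in\mathcal F$ and an integer $q\ge1$, and make $q$ independent draws. A draw equals $(k,i)$ with probability $2^{-i}a_{k,i}$, and then contributes $Y=2^i\langle w_{k,i},\Psi_{k,i}\rangle$. With the remaining probability it is empty and $Y=0$. By (9),
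$$\mathbb EY=f,\qquad|Y|\le\sqrt M,\qquad\nu Y^2\le L.$$

Let $\tilde f$ be the average of the $q$ contributions and $J$ the multiset of nonempty draws. Put
$$W_J=\frac1q\sum_{(k,i)\in J}2^i,\qquad\Psi_J=\big(\sqrt{2^i/q}\;\Psi_{k,i}\big)_{(k,i)\in J}.$$
Then
$$\tilde f=\langle w,\Psi_J\rangle\text{ with }\|w\|^2\le W_J,\qquad\|\Psi_J\|^2\le M,\qquad\nu\|\Psi_J\|^2\le W_JL,\qquad\mathbb EW_J\le1.\tag{12}$$
There are $\binom{p+q}q$ multisets of at most $q$ kernel indices, and $\sum_{i\ge0}e^{-2^i}<1$. Summing over all possible $J$ therefore gives
$$\sum_Je^{-qW_J}\le\binom{p+q}q.\tag{13}$$
In particular, the number of levels $i$ does not enter the count.

**Reduction by rank.** In (10), let $\tilde a_k=(\lfloor ra_k\rfloor+1)/r$. There are at most $r$ terms, so $\sum_k\tilde a_k\le2$. Concatenating over $k$ the first $n_k$ coordinates of $\sqrt{\tilde a_k/2}\,\Psi_{k,i_k}$ gives an admissible map $\Psi$ of dimension at most $r$. We have $f=\langle w,\Psi\rangle$ with $\|w\|^2\le2\sum_ka_k^2/\tilde a_k\le2$. There are at most $\binom{p+r}r$ choices of $(n_k)$, and for each at most $4^r$ choices of $(\tilde a_k)$. Hence
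$$H_0\text{ lies in a union of at most }4^r\tbinom{p+r}r\text{ sets }\{\langle w,\Psi\rangle:\|w\|\le\sqrt2\},\tag{14}$$
each with $\Psi$ admissible and of dimension at most $r$.

**Lemma 6.** ***Covers.*** *For every integer $q\ge1$ and every $0<\theta\le\sqrt M$, there is a set of functions $\mathcal G$ with*
$$\log|\mathcal G|\le C\min\Big\{q\log\Big(e+\frac pq\Big),\ r\log\Big(e+\frac{p+q}r\Big)\Big\}$$
*such that each $f\in H_0$ has some $g\in\mathcal G$ with*
$$\nu(f-g)^2\le\frac{36L}q,\qquad\nu\big(|f-g|>3\theta\big)\le\frac{24L/M}{e^{q\theta^2/(4M)}-1}.$$

*Proof.* Put $a=q\theta^2/(4M)$. Call a function $U$ *small* if $\nu U^2\le4L/q$ and $\nu(|U|>\theta)\le8(L/M)/(e^a-1)$. It suffices to write $f-g$ as a sum of at most three small functions.

*Step 1: a criterion.* Let $U$ be a random function. Suppose there is a function $V$ with $0\le V\le M$ and $\nu V\le L$ such that, at every point,
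$$\mathbb EU^2\le V/q,\qquad\mathbb Ee^{\lambda U}\le e^{\lambda^2V/q}\quad\text{for }|\lambda|\le q/(2\sqrt M).\tag{15}$$
Take $\lambda=q\theta/(2M)$. Convexity gives $e^{aV/M}-1\le(V/M)(e^a-1)$, and we have $\cosh2a-1\ge(e^a-1)^2/2$. Thus, at every point,
$$\Pr[|U|>\theta]\le\frac{\mathbb E\cosh\lambda U-1}{\cosh2a-1}\le\frac{e^{aV/M}-1}{\cosh2a-1}\le\frac{2V/M}{e^a-1}.$$
Averaging over $\nu$ and applying Markov's inequality twice shows that $U$ is small with probability at least $1/2$.

*Step 2: one admissible map.* We adapt the Gaussian proof of the dual Sudakov inequality [13, Section 3.3]. Let $\Psi$ be admissible of dimension $N\ge1$, and let $A=\{v:\langle v,\Psi\rangle\text{ is small}\}$. This set is symmetric. By Step 1 with $V=\|\Psi\|^2$, it has measure at least $1/2$ under $\mathcal N(0,I/q)$.

Let $q'=\min\{q,N\}$. The density of $\mathcal N(0,I/q')$ is at least $(q'/q)^{N/2}$ times that of $\mathcal N(0,I/q)$. By symmetry and Jensen's inequality, translating $A$ by $w$ multiplies its $\mathcal N(0,I/q')$-measure by at least $e^{-q'\|w\|^2/2}$. So a maximal family of disjoint translates $w_j+A$ with $\|w_j\|\le3$ has at most $2e^{9q'/2}(q/q')^{N/2}$ members. The logarithm of this number is at most $C\min\{q,N\log(e+q/N)\}$.

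By maximality, every $w$ with $\|w\|\le3$ lies in some $w_j+A-A$. Then $\langle w-w_j,\Psi\rangle$ is a sum of two small functions.

*Step 3: the two estimates.* Step 2 and (14) give the second estimate of $\log|\mathcal G|$.

For the first, let $U=\tilde f-f$ and $V=\mathbb EY^2$. Since $|Y-f|\le2\sqrt M$ and $e^x\le1+x+x^2$ on $[-1,1]$, condition (15) holds. Also $\Pr[W_J>3]\le1/3$. So for some outcome $\tilde f-f$ is small and $W_J\le3$. By (12), $\Psi_J/\sqrt3$ is then admissible and $\tilde f=\langle\sqrt3w,\Psi_J/\sqrt3\rangle$ with $\|\sqrt3w\|\le3$. By (13), at most $e^{3q}\binom{p+q}q$ multisets have $W_J\le3$. Apply Step 2 to each of them. ∎

The next lemma adapts to $\mathcal F$ the use of Maurey's method for localized widths of convex hulls, due to Bellec [1].

**Lemma 7.** ***Local complexity.*** *For every integer $q\ge1$ and every $v>0$,*
$$\mathfrak R\big(\{f\in\mathcal F:\nu f^2\le v\}\big)\le C\sqrt{\frac{(v+L/q)\,q\log(e+p/q)}m}.$$

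*Proof.* For each multiset $J$ let
$$Q_J=\sup\Big\{\Xi(\langle w,\Psi_J\rangle):\ \frac Lq\|w\|^2+\nu\langle w,\Psi_J\rangle^2\le1\Big\}\ge0.$$
The constraint forces $\|w\|^2\le q/L$, so (12) gives $\mathbb E_\sigma Q_J\le\sqrt{2qW_J/m}$. It also forces $\nu\langle w,\Psi_J\rangle^2\le1$. Apply concentration to each $Q_J$ with failure probability $e^{-u-qW_J}/\binom{p+q}q$. By (13), with probability at least $1-e^{-u}$,
$$mQ_J^2\le C\Big(qW_J+\log\tbinom{p+q}q+u\Big)\quad\text{for all }J.$$
Let $u(\sigma)$ be the least $u\ge0$ for which this holds. Then $\mathbb E\,u(\sigma)\le1$.

Fix $\sigma$ and $f$, and take expectations over the draws that define $\tilde f$. We have $\mathbb E\,\nu\tilde f^2\le v+L/q$ and $\mathbb EW_J\le1$. By Cauchy–Schwarz,
$$\Xi(f)=\mathbb E\,\Xi(\tilde f)\le\mathbb E\Big[\Big(\frac LqW_J+\nu\tilde f^2\Big)^{1/2}Q_J\Big]\le\Big(v+\frac{2L}q\Big)^{1/2}\Big(\frac Cm\Big(q+\log\tbinom{p+q}q+u(\sigma)\Big)\Big)^{1/2}.$$
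The right side does not depend on $f$. Its expectation over $\sigma$ gives the claim. ∎

### A.3 Surrogate losses

**Lemma 8.** ***Surrogate losses.*** *For every $t\in(0,1]$ there are functions $\ell_h=b_h+\omega_h$ on $Z$, indexed by $h\in H$, such that*
$$\mathbf 1[yh(x)\le0]\le\ell_h\le\mathbf 1[yh(x)<\rho],$$
$$\log|\{b_h:h\in H\}|\le C\Gamma(t),\qquad\nu\omega_h^2\le Ct,\qquad\mathfrak R(\{\omega_h:h\in H\})\le C\sqrt{t\,\Gamma(t)/m}.$$

*Proof.* Write $f=h/C_1$ and $\rho_0=\rho/C_1$. We drop the argument $t$ from $s$, $X$ and $\Gamma$.

*Case 1: $s\le r$ and $t\ge L/M$.* Let $q=\lceil\kappa/t\rceil$. By (2), $q\le2s$, so $q\log(e+p/q)\le2\Gamma$. Also $L/q\le\rho^2t$. Lemma 6 gives an $L_2(\nu)$-cover of $H_0$ of log-size at most $C\Gamma$. After moving its centers into $H_0$, its radius is at most $12\rho\sqrt t$. Let $g$ be a center within this distance of $f$.

Let $\varphi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\rho_0,\infty)$, and be linear in between. Put $\ell_h=\varphi(yf)$ and $b_h=\varphi(yg)$. Then $\nu\omega_h^2\le Ct$. For a fixed center $g$ we have $(f-g)/2\in\mathcal F$. Contraction and Lemma 7 with $v=36\rho^2t$ bound the complexity of the corresponding functions $\omega_h$ by $C\sqrt{t\Gamma/m}$. Inequality (8) handles the union over centers.

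*Case 2: $s>r$ and $X=B$.* By (14) and the volume bound for Euclidean nets, $H_0$ has a uniform $\rho_0/3$-cover of log-size at most $Cr\log(e+p/r+B)=C\Gamma$. With $g$ the approximation of $f$, put $\ell_h=b_h=\mathbf 1[yg\le\rho_0/2]$ and $\omega_h=0$.

*The remaining cases.* For $j\ge0$ put $\theta_j=\rho_02^{-j}/6$ and $\eta_j=16^{-j}t$. We first define a function $F_h$ for each $h$ and finite sets $\mathcal G_j$ such that each $F_h$ has some $g_j\in\mathcal G_j$ with
$$\nu(|F_h-g_j|>\theta_j)\le\eta_j,\qquad\text{and}\qquad\log|\mathcal G_j|\le C(j+1)4^j\,\Gamma.\tag{16}$$
For $F_h=yf$, the first property follows from Lemma 6 with $\theta=\theta_j/3$ and
$$q_j=\Big\lceil\frac{36M}{\theta_j^2}\log\Big(1+\frac{24L}{M\eta_j}\Big)\Big\rceil .$$
There are three cases for the size.

* If $s\le r$ and $t<L/M$, then $q_j\le C(j+1)4^js$. The first estimate of Lemma 6 gives (16).
* If $s>r$ and $X=s/r$, then $q_j\le C\,64^js$, because $\log(1+ax)\le a\log(1+x)$ for $a\ge1$. The second estimate of Lemma 6 gives $\log|\mathcal G_j|\le C(j+1)\Gamma$.
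* If $s>r$ and $X=1/t$, we instead take $F_h=\rho_0\mathbf 1[yf>0]$. Each set in (14) induces homogeneous halfspaces in dimension at most $r$. Haussler's bound gives $\log|\mathcal G_j|\le Cr\log(e+p/r+1/\eta_j)\le C(j+1)\Gamma$.

Now let $a_j=\rho_02^{-j-1}$ and define, at each sample point,
$$\ell^j=\begin{cases}1&\text{if }g_j\le a_j,\\0&\text{if }g_j>\rho_0-a_j,\\\ell^{j-1}&\text{otherwise.}\end{cases}$$
The third alternative does not occur for $j=0$. Choose $N$ with $\eta_N<1/(2m)$, and put $b_h=\ell^0$ and $\ell_h=\ell^N$.

At level $N$ we have $|F_h-g_N|\le\theta_N<a_N$ at every sample point. Hence $\mathbf 1[F_h\le0]\le\ell_h\le\mathbf 1[F_h<\rho_0]$. For either choice of $F_h$, this gives the required bounds on $\ell_h$.

Suppose that $|F_h-g_j|\le\theta_j$ and $|F_h-g_{j-1}|\le\theta_{j-1}$ at some point. Then $|g_j-g_{j-1}|\le3\theta_j=a_{j-1}-a_j$. So if level $j$ uses one of the first two alternatives, level $j-1$ uses the same one. In all cases $\ell^j=\ell^{j-1}$ at that point. It follows that
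$$\nu(\ell^j-\ell^{j-1})^2\le\eta_j+\eta_{j-1}=17\eta_j,$$
and summing the $L_2(\nu)$-norms gives $\nu\omega_h^2\le Ct$.

The increment $\ell^j-\ell^{j-1}$ is determined by $(g_0,\dots,g_j)$, so it ranges over a set of log-size at most $C(j+1)4^j\Gamma$. Applying (8) to singletons,
$$\mathfrak R(\{\omega_h\})\le C\sum_{j\ge1}\sqrt{\frac{16^{-j}t\,(j+1)4^j\,\Gamma}m}\le C\sqrt{\frac{t\,\Gamma}m}.\qquad∎$$

### A.4 Proof of Theorem 2

For each integer $i\ge1$ such that $\{t\in[1/m,1]:\Gamma(t)\le2^i\}$ is nonempty, let $t_i$ be the least element of this set, and let $\epsilon_i=(2^i+\log(1/\delta))/m$. Let $\tilde R(h)$ be the error of $h$ on the second half of $Z$. We claim that, with probability at least $1-\delta/2$, for all $i$ and $h$,
$$\tilde R(h)\le\hat R_\rho(h)+C\sqrt{(\hat R_\rho(h)+t_i)\,\epsilon_i}+C\epsilon_i.\tag{17}$$

Swap each pair $(z_n,z_{m+n})$ independently with probability $1/2$. This preserves the law of $(S',Z)$, the set $H$ and the measure $\nu$. Fix $(S',Z)$ satisfying (9), and take the functions of Lemma 8 at $t_i$. After swapping, the second-half mean of a function $g$ minus its first-half mean is
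$$\Delta(g)=\frac1m\sum_{n\le m}\sigma_n\big(g(z_{m+n})-g(z_n)\big).$$
The coefficient vector of this sum has norm at most $2\sqrt{\nu g^2/m}$. Splitting the sum in two and using Jensen's inequality gives $\mathbb E\sup_{g\in\mathcal A}\Delta(g)\le2\mathfrak R(\mathcal A)$.

Apply Hoeffding's inequality to each $b_h$ and concentration to $\sup_h\Delta(\omega_h)$. Except with probability $2^{-i}\delta/4$, all $h$ satisfy
$$\Delta(b_h)\le C\sqrt{\epsilon_i\,\nu b_h^2},\qquad\Delta(\omega_h)\le C\sqrt{t_i\,\epsilon_i}.$$
Let $a$ and $a'$ be the means of $\ell_h$ on the first and second halves. Since $\nu b_h^2\le2\nu\ell_h+2\nu\omega_h^2\le a+a'+Ct_i$, we get $a'-a\le C\sqrt{(a+a'+t_i)\epsilon_i}$. Solving for $a'$ gives $a'\le a+C\sqrt{(a+t_i)\epsilon_i}+C\epsilon_i$. As $\tilde R(h)\le a'$ and $a\le\hat R_\rho(h)$, this is (17). Summing the failure probabilities over $i$ and adding that of Lemma 5 proves the claim.

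For $t\in[1/m,1]$, choose $i$ with $2^{i-1}<\Gamma(t)\le2^i$. Then $t_i\le t$ and $\epsilon_i\le2\epsilon(t)$. For $t<1/m$, use the bound at $1/m$ together with $1/m\le\epsilon(1/m)\le\epsilon(t)$. So, with probability at least $1-\delta/2$, inequality (4) holds for all $h$ and $t$ with $\tilde R$ in place of $R$.

Finally, suppose that $(S',S)$ admits a pair $(h,t)$ violating (4), and fix one such pair. By Chebyshev's inequality, with conditional probability at least $1/2$ we have $\tilde R(h)\ge R(h)-\sqrt{2R(h)/m}$. This implies $R(h)\le\tilde R(h)+\sqrt{2\tilde R(h)/m}+2/m$. Since $1/m\le\epsilon(t)$, the pair then violates the inequality for $\tilde R$, provided the constant in (4) is large enough. Hence (4) fails with probability at most $\delta$. ∎

## B Proof of the Lower Bound

As in [6], we construct a hypothesis that errs exactly on points that are underrepresented in the sample. The main task is to do this within all the constraints in (1).

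**Definition 9.** ***Selectors.*** *A selector with $G$ rows, $n$ columns, rank $N$ and cost $D\ge1$ is a list of maps $F_k$ from the grid $[G]\times[n]$ into Euclidean unit balls, each of dimension at most $N$, with the following property. For every set $E$ containing at most one cell of each row, there is $\psi=\sum_k\langle v_k,F_k\rangle$ such that*

* *$\psi\ge0.9$ on $E$ and $\psi\le0.6$ on all other cells,*
* *$\sum_k\|v_k\|\le\sqrt D$, and*
* *the maps with $v_k\ne0$ have total dimension at most $N$.*

**Lemma 10.** ***Existence of selectors.*** *For real $r\ge1$, $1\le\kappa\le B$ and $t\in(0,1]$, there is a selector with at most $p$ maps such that*
$$2\le n\le3/t,\qquad G\log n\ge c\,\Gamma(t),\qquad N\le Cr,\qquad D\le C\min\{B,\kappa/(nt)\}.$$
*If $t\ge\kappa/B$ and $s(t)\le r$, one can take $n=2$.*

*Proof.* Put $n_0=\lceil1+\kappa/(Bt)\rceil$, $\lambda=\log_2n_0\ge1$ and $b=\min\{B,\kappa/t\}$. Definition 1 gives
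$$n_0t\le3,\qquad b\,n_0t\le3\kappa,\qquad d\le s\le2b\lambda,\qquad1\le X\le b.\tag{18}$$
We give two constructions. The first has $G\log n\ge cd\log(e+X)$. The second applies when $p/d$ exceeds an absolute constant and has $G\log n\ge cd\log(e+p/d)$. One of them therefore has $G\log n\ge c\Gamma(t)$.

*First construction: one map.* Let
$$z=\lfloor2X^{1/6}\rfloor\ge2,\qquad l=\min\big\{\lfloor d\rfloor,\max\{1,\lfloor\log_zn_0\rfloor\}\big\},\qquad G=\lfloor d/l\rfloor,\qquad n=z^l.$$
By a volume argument, the unit ball of $\mathbb R^l$ contains $n$ points at mutual distance at least $1/z$. Lift them to unit vectors $\zeta_1,\dots,\zeta_n\in\mathbb R^{l+1}$. Their pairwise inner products are at most $1-1/(2z^2)$.

Let $F_1(i,j)$ consist of $G$ blocks, with block $i$ equal to $(\zeta_j,1)/\sqrt2$ and the other blocks zero. If $(i,j)\in E$, set block $i$ of $v_1$ to $\sqrt2\,(2z^2\zeta_j,\,1-2z^2)$. Set its remaining blocks to zero. Then $\psi=1$ on $E$ and $\psi\le0$ elsewhere. This is a selector with $N=G(l+2)\le3d$ and $D=16Gz^4$.

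We have $G\log n\ge(d/2)\log z\ge cd\log(e+X)$. Also $n\le\max\{z,n_0\}\le3/t$, since $z\le2X\le2/t$.

To bound the cost, we show that $Gz^5\le256b$. If $l=\lfloor d\rfloor$, then $G=1$ and $z^5\le64X\le64b$. Otherwise $l\ge\frac12\log_zn_0\ge\lambda/(2z)$, and (18) gives
$$G\le2zd/\lambda\le4zb\,d/s\le4zb/X.$$
The claim then follows from $z^6\le64X$. Hence $D\le Cb/z\le CB$, and $Dnt\le Cb\,n_0t\le C\kappa$.

*Second construction: many scalar maps.* Let $l=\min\{\lfloor d\rfloor,\lfloor\lambda\rfloor\}$, $n=2^l\le n_0$ and $g=\lfloor d/l\rfloor$. By (18), $g\le\max\{1,2d/\lambda\}\le4b$. We need a code and a matrix.

There is a code $\chi:[n]\to\{\pm1\}^{12l}$ with $\langle\chi(j),\chi(j')\rangle\le6l$ for $j\ne j'$. Indeed, by Hoeffding's inequality a random code fails with probability at most $4^le^{-3l/2}<1$.

The matrix provides a representation of Kashin's type [8]. Let $\mathbf A$ be a random $g\times100g$ sign matrix. For a unit vector $x$, Khintchine's inequality gives $\mathbb E\|\mathbf A^\top x\|_1/(100g)\ge1/\sqrt2$. By symmetrization and contraction, the largest downward deviation of $\|\mathbf A^\top x\|_1/(100g)$ from its mean, over unit $x$, has expectation at most $2\sqrt{g/(100g)}=1/5$. So we may fix $\mathbf A$ with $\|\mathbf A^\top x\|_1\ge50g\|x\|_2$ for all $x$. By duality, every $y\in[-1,1]^g$ equals $\mathbf A\xi/\sqrt g$ for some $\xi$ with $\|\xi\|_\infty\le1/50$.

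We now round $\xi$. Spencer's theorem [19] and the bound on linear discrepancy in [15] give an absolute constant $C_2\ge1$ with the following property. If a matrix $\mathbf A$ has entries in $[-1,1]$, $N'$ columns and at most $N'$ rows, then every real vector $\xi$ has an integer rounding $\xi'$ with $\|\xi'-\xi\|_\infty\le1$ and $\|\mathbf A(\xi'-\xi)\|_\infty\le C_2\sqrt{N'}$. Apply this to $Q\xi$ with $Q=\lceil100C_2\rceil$, and let $\Sigma=\{-Q,\dots,Q\}/Q$. We obtain:
$$\text{for every }y\in[-1,1]^g\text{ there is }\xi\in\Sigma^{100g}\text{ with }\|\mathbf A\xi/\sqrt g-y\|_\infty\le0.1.\tag{19}$$

Assume $p\ge1200|\Sigma|d$, and let $q=\lfloor\log_{|\Sigma|}(p/(1200d))\rfloor\ge1$. The rows of the grid are the pairs $(i,a)\in[g]\times[q]$. For $u\in[100g]$, $w\in[12l]$ and $\sigma\in\Sigma^q$, define
$$F_{u,w,\sigma}\big((i,a),j\big)=\mathbf A_{iu}\,\sigma_a\,\chi_w(j).$$
There are $1200gl|\Sigma|^q\le p$ such maps.

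Given $E$, let $y^{a,w}_i=\chi_w(j)$ if $((i,a),j)\in E$, and let $y^{a,w}_i=0$ if $E$ misses row $(i,a)$. Let $\xi^{a,w}$ be given by (19) for the vector $y^{a,w}$. Put $\sigma(u,w)=(\xi^{a,w}_u)_{a\le q}$ and
$$\psi=\frac1{12l\sqrt g}\sum_{u,w}F_{u,w,\sigma(u,w)}.$$
By (19), $\psi((i,a),j)$ is within $0.1$ of $\frac1{12l}\sum_wy_i^{a,w}\chi_w(j)$. The latter equals $1$ on $E$ and is at most $1/2$ elsewhere.

This is a selector with $N=1200gl\le1200d$ and $D=10^4g\le Cb$. By (18) it satisfies the bounds on $n$ and $D$. Finally, $G\log n=gql\log2\ge cd\log(e+p/d)$.

If $t\ge\kappa/B$ and $s\le r$, then $n_0=2$ and $X=1$, so both constructions have $n=2$. ∎

### Proof of Theorem 4

Let $t=\bar\tau$ and $\beta=\sqrt{\Gamma(t)/(mt)}\le1$. Then $\beta t=\mathcal E(\tau)$. Either $t=\tau$ or $\beta=1$, so $(1-\beta)t\le\tau$.

Apply Lemma 10 with $r$, $B$ and $\kappa$ divided by a large absolute constant, which the hypotheses allow. This divides $s$ and $d$ by that constant and $X$ by at most that constant. It therefore changes $\Gamma(t)$ by at most a constant factor, and it preserves the conditions in (b). For an absolute constant $c_1\le1$, we obtain a selector with
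$$nt\le3,\qquad G\log n\ge c_1\Gamma(t),\qquad2N+1\le r,\qquad625D\le B,\qquad625(Dnt+1)\le\kappa.\tag{20}$$
Add scalar maps that vanish on the grid, so that there are exactly $p$ maps.

**The marginal and the kernels.** Let $\mathbb X$ be the disjoint union of the grid and a unit cube that has one coordinate for each coordinate of each $F_k$. Give each cell the mass $\pi=c_1t/(12G)$. The grid then has mass at most $nt/12\le1/4$. Spread the remaining mass uniformly on the cube.

Extend $F_k$ to the cube as a positive multiple of its own block of coordinates, with $\|F_k\|\le1/(2\sqrt D)$ there. Put
$$\Phi_1=(F_1,D^{-1/2})/\sqrt2,\qquad\Phi_k=F_k/\sqrt2\quad(k\ge2),\qquad K_k(x,x')=\langle\Phi_k(x),\Phi_k(x')\rangle.$$
Then $K_k(x,x)\le1$ everywhere, and $K_k(x,x)\le1/D$ on the cube. The coordinate functions of all the $\Phi_k$ are jointly linearly independent, so the reproducing spaces are linearly independent.

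By Markov's inequality, with probability at least $1/2$ the fraction of $S'$ in the grid is at most $nt/6\le1/2$. In that case at least $r$ points of $S'$ lie in the cube, and almost surely their features span each $\mathbb H_k$. Call this event $\Omega$.

**The hypotheses.** For $E$ and $\psi$ as in Definition 9, let $h_E=\rho(7-10\psi)$. On the cube $|\psi|\le1/2$. Hence $h_E\le-\rho$ on $E$, and $h_E\ge\rho$ everywhere else.

We check that $h_E\in H$ on $\Omega$. We can write $h_E=\sum_k\langle w_k,\Phi_k\rangle$ with
$$W:=\sum_k\|w_k\|\le17\sqrt2\,\rho\sqrt D\le25\rho\sqrt D.$$
Take $\mu_k=W\|w_k\|$. Then $\sum_{k:\mu_k>0}\|w_k\|^2/\mu_k=1$, and $\|\boldsymbol\mu\|_1=W^2\le M$ by (20). The kernels with $\mu_k>0$ have total dimension at most $2N+1\le r$. So all their eigenfunctions are retained, and these form orthonormal bases of their reproducing spaces. Finally, by (20),
$$\|\boldsymbol\mu\|_{\gamma'}\le\sum_k\mu_k\operatorname{tr}\mathbf K'_k\le625\rho^2D\,m'\,(nt+1/D)\le Lm'=\Lambda.$$

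**Part (a).** Give every point the label $+1$. We use the binomial estimate
$$\Pr[\mathrm{Bin}(m,\pi)\le(1-\beta)m\pi]\ge\exp(-27-9\beta^2m\pi)\qquad(0<\pi\le1/2,\ 0<\beta\le1).\tag{21}$$
Klein and Young [9] prove the lower bound $\exp(-9\beta^2m\pi)$ when $\beta,\pi\le1/2$ and $\beta^2m\pi\ge3$. If $\beta\le1/2$ and $m\pi\ge12$, apply their result with $\max\{\beta,\sqrt{3/(m\pi)}\}$ in place of $\beta$. In the other cases (21) follows from $(1-\pi)^m\ge e^{-2m\pi}$.

Call a cell *light* if it occurs at most $(1-\beta)m\pi$ times in $S$. By (20),
$$\beta^2m\pi=\frac{c_1\Gamma(t)}{12G}\le\frac{\log n}{12},\tag{22}$$
so each cell is light with probability at least $e^{-27}/n$. Multinomial counts are negatively associated [5]. The probability that a row has no light cell is therefore at most $(1-e^{-27}/n)^n\le1-c_2$, for an absolute constant $c_2>0$.

The expected number of rows with a light cell is at least $c_2G$. So with probability at least $c_2/2$ there are at least $c_2G/2$ such rows. This event is independent of $\Omega$. On both events, let $E$ contain one light cell from each such row. Then $h_E\in H$, $R(h_E)=|E|\pi$, and
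$$\hat R_\rho(h_E)\le(1-\beta)|E|\pi\le(1-\beta)t\le\tau,\qquad R(h_E)-\hat R_\rho(h_E)\ge\beta|E|\pi\ge\frac{c_1c_2}{24}\,\mathcal E(\tau).$$

**Part (b).** Here $n=2$. We use Assouad's argument [21]. For $y^*\in\{\pm1\}^G$, give the first cell of row $i$ the label $y_i^*$ with probability $(1+\beta)/2$ and the opposite label otherwise. Give all other points the label $+1$.

Let $E$ consist of the first cells of the rows with $y_i^*=-1$, and let $h^*=h_E$. The sign of $h^*$ is the Bayes classifier, and
$$R_\rho(h^*)=R(h^*)=G\pi(1-\beta)/2\le\tau.$$
A classifier that disagrees with $y^*$ on $j$ first cells has error at least $R_\rho(h^*)+j\pi\beta$.

Suppose that two sign vectors differ in one coordinate. By (22), the corresponding laws of $S$ have Hellinger affinity
$$\big(1-\pi+\pi\sqrt{1-\beta^2}\big)^m\ge1-m\pi\beta^2\ge11/12,$$
so their total variation distance is less than $1/2$. The law of $S'$ does not depend on $y^*$. Thus, for uniform $y^*$ and conditionally on $\Omega$, any algorithm gets each $y_i^*$ wrong with probability at least $1/4$.

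For some $y^*$, the conditional expected number of disagreements is therefore at least $G/4$. That number is at most $G$, so it is at least $G/8$ with conditional probability at least $1/8$. Hence, with probability at least $1/16$, we have $h^*\in H$ and the error of the algorithm exceeds $R_\rho(h^*)$ by at least
$$\frac{G\pi\beta}8=\frac{c_1}{96}\,\mathcal E(\tau).\qquad∎$$
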